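# THE WORST-CASE MEAN-SQUARE ERROR OF THE DELETED ESTIMATE FOR LOCAL DISCRIMINATION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrimination rule is $k$-local if it classifies an observation using only that observation and its $k$ nearest neighbors in a sample of size $n$. Let $R(n,k)$ be the supremum, over all such rules and all distributions, of the mean-square difference between the probability of error and its deleted estimate. Rogers and Wagner bounded $R(n,k)$ by $(2k+\frac14)/n$ plus terms of higher order in $k/n$. It is shown that $R(n,k)\le (k-\frac14)/n+(5k^2+2k)/n^2$ for all $1\le k<n$, and that, as $k\to\infty$, uniformly in $n>k$,
$$R(n,k)=\frac{k-(\kappa+o(1))\sqrt k}{n}+O(k^2/n^2),$$
where $\kappa>0$ is given by an explicit variational formula. The limit of $R(n,k)$ is also found when $k/n$ tends to a positive number other than $\frac12$. It is piecewise quadratic below $\frac12$, where it rises to $\frac12$, and it equals $1$ above $\frac12$.

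*Key words and phrases.* Discrimination, distribution-free bound, deleted estimate, local rules, Poisson process.

## 1. Introduction

Let $(X,\theta)$ be a random pair consisting of an observation in $\mathbb R^d$ and a state in $\{1,\dots,M\}$. To break ties, adjoin an independent uniform variable $Z$ on $[0,1]$, and write $W=(X,\theta,Z)$. The data $D_n=(W_1,\dots,W_n)$ are independent copies of $W$. They are ranked by $\|X-X_i\|$, then by $|Z-Z_i|$, and finally by index. With $W^1,W^2,\dots$ denoting the data in this order, a rule is *$k$-local* if its decision has the form
$$\hat\theta=g(X,Z,W^1,\dots,W^k)$$
for a measurable $g$. Its probability of error and the deleted estimate of that probability are
$$L_n=P\{\hat\theta\ne\theta\mid D_n\},\qquad \hat L_n=\frac1n\sum_{i=1}^n I_{[\hat\theta_i\ne\theta_i]},$$
where $\hat\theta_i$ is the decision for $(X_i,Z_i)$ based on the other $n-1$ data. For $1\le k<n$ put
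$$R(n,k)=\sup E(L_n-\hat L_n)^2,$$
the supremum being over all distributions of $(X,\theta)$ and all $k$-local rules. Everything below holds for each $d\ge1$ and $M\ge2$.

Rogers and Wagner (1978) proved that
$$R(n,k)\le \frac{2k+\frac14}{n}+\frac{2k(2k+\frac14)^{1/2}}{n^{3/2}}+\frac{k^2}{n^2},\tag{1.1}$$
and left open how sharp this is. Devroye and Wagner (1979) gave bounds in terms of the probability that deleting one datum changes the decision. For majority vote with two states these have order $\sqrt k/n$, but for a general local rule they give a multiple of $k/n$ larger than that in (1.1); see Devroye, Györfi and Lugosi (1996, Chapter 24). Recent accounts of such stability bounds are in Lei (2025) and Feldman et al. (2026). Celisse and Mary-Huard (2018) bounded higher moments for the nearest neighbor rules, with constants depending on $d$.

The covariances between folds in cross-validation were studied by Kumar et al. (2013) and Bayle et al. (2020). Their device of centering the loss in both the test point and a training point is used below to remove the factor 2 from (1.1). Lower bounds for cross-validation appear in Nachum, Urbanke and Weinberger (2026), and parity rules serve as extremal examples in the preprint [16]. To our knowledge, none of this work determines even the leading constant of $R(n,k)$.

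How large, then, is $R(n,k)$? We find its first two terms when $k\to\infty$ and $k^{3/2}/n\to0$. We find its first term whenever $k\to\infty$ and $|n-2k|/\sqrt n\to\infty$. For $k=1$ the coefficient $2.25$ of $1/n$ in (1.1) is lowered to $0.75$, and it cannot be lowered below $0.73$.

## 2. Results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Define
$$\kappa=\inf\sum_{i\ge1}\Big[\tfrac12\varphi(a_i)+2(a_i-a_{i-1})\bar\Phi(a_{i-1})\Big],\tag{2.1}$$
where the infimum is over sequences $0=a_0<a_1<\cdots$ tending to infinity. Comparison with $\int_0^\infty2\bar\Phi$, and the choice $a_i=i$, give $(2/\pi)^{1/2}\le\kappa<1.52$. Numerically $\kappa$ is about $1.43$, but this value is not used. Our main theorem is as follows.

**THEOREM 2.1.** (a) *For all $1\le k<n$,*
$$R(n,k)\le\frac{k-\frac14}{n}+\frac{5k^2+2k}{n^2}.\tag{2.2}$$
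(b) *There are an absolute constant $C$ and a sequence $\varepsilon_k\to0$ such that, for all $1\le k<n$,*
$$\Big|R(n,k)-\frac{k-\kappa\sqrt k}{n}\Big|\le\frac{\varepsilon_k\sqrt k}{n}+\frac{Ck^2}{n^2}.\tag{2.3}$$

The next theorem covers $k$ proportional to $n$. For $0<\alpha\le1$ define the continuous function
$$\psi(\alpha)=q\alpha^2+(1-q\alpha)^2,\qquad q=\lfloor1/\alpha\rfloor .$$

**THEOREM 2.2.** *Let $n\to\infty$ and $k/n\to\alpha>0$. If $(n-2k)/\sqrt n\to\infty$, then $R(n,k)\to\psi(\alpha)$. If $(n-2k)/\sqrt n\to-\infty$, then $R(n,k)\to1$.*

Four lemmas precede the proofs. Let $\mu$ be the law of $W$, and let $x,y,z$ denote possible values of $W$. A *configuration* $D$ is a finite multiset of such points. We write $D+y$ for $D$ with $y$ added, and $D(B)$ for the number of its points in $B$. Put $s_x(D)=1$ if the rule with data $D$ errs at $x$, and $s_x(D)=-1$ otherwise. Ties in the first two ranking criteria have probability zero, so
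$$U_x(y)=\mu\{z: z\text{ is closer to }x\text{ than }y\text{ is}\}$$
is uniform on $[0,1]$ when $y$ has law $\mu$.

Let $V,V'$ be independent with law $\mu$, and independent of the data. Define
$$F_t=E\,s_V(D_t+V')s_{V'}(D_t+V),\qquad G_t=E\,s_V(D_t)s_{V'}(D_t+V),\qquad H_t=E\,s_V(D_t)s_{V'}(D_t),$$
$$Q_t=\tfrac14(F_t-2G_t+H_t)=\tfrac14E\,[s_V(D_t+V')-s_V(D_t)]\,[s_{V'}(D_t+V)-s_{V'}(D_t)].$$
Expanding the square gives
$$4E(L_n-\hat L_n)^2=\frac1n+\frac{n-1}{n}F_{n-2}-2G_{n-1}+H_n ,\tag{2.4}$$
which is Theorem 2.2 of Rogers and Wagner written with signs.

**LEMMA 2.1.** *For $k\le n-2$, with an absolute implied constant,*
$$E(L_n-\hat L_n)^2=Q_{n-1}+\frac{1-H_{n-2}}{4n}+O(k^2/n^2).$$

**PROOF.** The right side of (2.4) equals
$$4Q_{n-1}+(1-F_{n-2})/n+\big[(H_n-F_{n-1})-(H_{n-1}-F_{n-2})\big].$$
Let $D=D_{n-2}$, and say that $y$ *reaches* $x$ if it is closer to $x$ than the $k$th neighbor of $x$ in $D$. The $\mu$-measure $\beta_x$ of the set of such $y$ has the law of a Beta$(k,n-1-k)$ variable $\beta$. In particular $|F_{n-2}-H_{n-2}|\le4k/(n-1)$.

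Take two further independent points $Y,Y'$ with law $\mu$, and put
$$T(D)=s_V(D+Y')s_{V'}(D+Y')-s_V(D+V')s_{V'}(D+V).$$
The term in square brackets is $E[T(D+Y)-T(D)]$. This difference vanishes unless $Y$ reaches $V$ or $V'$. Moreover, both of its terms vanish unless $Y'$ reaches $V$ or $V'$, or one of $V,V'$ reaches the other.

It remains to bound eight intersections of events. Given $V$ and $V'$, each has probability of the form $E\beta_x\beta_y$ or $E\beta_xI_{[\beta_y>u]}$, where $u$ is $U_V(V')$ or $U_{V'}(V)$. The first form is at most $E\beta^2$. The second is at most $E\beta I_{[\beta>u]}$ by rearrangement, and this averages over the uniform variable $u$ to $E\beta^2$. Finally, $E\beta^2=k(k+1)/(n(n-1))$. ∎

Given $r\in(0,1)$, let $B_x=\{y:U_x(y)\le r\}$. A *truncation* of $s$ is a function $\bar s_x(D)=\pm1$, defined for all configurations, that depends on $D$ only through its points in $B_x$ and equals $s_x(D)$ when $D(B_x)\ge k$. One can, for instance, take $\bar s_x(D)=1$ when $D(B_x)<k$. Put
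$$\Xi_{xy}(D)=\tfrac14[\bar s_x(D+y)-\bar s_x(D)]\,[\bar s_y(D+x)-\bar s_y(D)].$$
This is symmetric in $x,y$, is at most 1 in absolute value, and vanishes unless $y\in B_x$ and $x\in B_y$.

We shall use one identity twice. Given points $x_1,\dots,x_m$ and independent fair signs $\epsilon_1,\dots,\epsilon_m$, let
$$w_i=\epsilon_i\,\bar s_{x_i}\big(D+\{x_l:l\ne i,\ \epsilon_l=1\}\big).\tag{2.5}$$
Then $w_i^2=1$. For $i\ne j$, averaging over $\epsilon_i$ and $\epsilon_j$ gives
$$Ew_iw_j=E\,\Xi_{x_ix_j}\big(D+\{x_l:l\ne i,j,\ \epsilon_l=1\}\big).\tag{2.6}$$

In the next three lemmas, and in the proof of Theorem 2.1(b), we take $t=n-1\ge4k$ and $r=2k/t$. Let $\eta$ be a Poisson process with intensity $\nu=t\mu$, and put
$$\tau_x(y)=tU_x(y),\qquad \sigma(x,y)=E\,\Xi_{xy}(\eta),\qquad p(x,y)=P\{\bar s_x(\eta+y)\ne\bar s_x(\eta)\}.$$
Adding $y$ cannot change $\bar s_x$ if $k$ points are already closer to $x$. Hence
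$$|\sigma(x,y)|\le p(x,y)\le P\{\Gamma_k>\tau_x(y)\},$$
where $\Gamma_k$ is a gamma variable with mean and variance $k$. The median of $\Gamma_k$ is less than $k$, so $p(x,y)\le\frac12$ when $\tau_x(y)\ge k$. Also $\int p(x,y)\,\nu(dy)\le k$ and, for $c>0$,
$$p(x,y)\le \frac{k}{c^2}\ \text{ if }\tau_x(y)>k+c,\qquad \int_{\tau_x>k+c}p(x,y)\,\nu(dy)\le E(\Gamma_k-k-c)_+\le\frac{k}{4c}.\tag{2.7}$$

**LEMMA 2.2.** *For every truncation, with an absolute implied constant,*
$$E(L_n-\hat L_n)^2=t^{-2}\iint\sigma\,d\nu\,d\nu+O(1/n+k^2/n^2).$$

**PROOF.** By Lemma 2.1 it suffices to approximate $Q_t$. Define $\beta_x$ as before, now from $D_t$. Chernoff's bound gives $P\{\beta_x>r\}\le e^{-k/4}$.

Replace $s$ by $\bar s$ in $Q_t$. Pairs with $V'\in B_V$ contribute an error of at most $4re^{-k/4}$. The other pairs contribute at most $E(\beta_x-r)_+\le(E\beta_x^2)^{1/2}e^{-k/8}$. Both errors are $O(1/n)$.

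The total variation distance between Binomial$(t,\pi)$ and Poisson$(t\pi)$ is at most $\pi$ (Barbour and Hall (1984)). So the restrictions of $D_t$ and $\eta$ to $B_x\cup B_y$ are within $2r$ in total variation. Only pairs with $y\in B_x$ contribute, and replacing $D_t$ by $\eta$ therefore costs at most $4r^2$. ∎

For a bounded function $f$ of a Poisson process $\eta$ with finite intensity $\nu$,
$$\int[Ef(\eta+z)-Ef(\eta)]^2\,\nu(dz)\le\operatorname{Var}f(\eta).\tag{2.8}$$
This is a standard consequence of the chaos expansion (Last and Penrose (2011)). Directly, if $h(z)$ is the difference in brackets, then $\sum_{z\in\eta}h(z)$ has variance $\int h^2d\nu$. By Mecke's formula its covariance with $f(\eta)$ is also $\int h^2d\nu$, and Schwarz's inequality gives (2.8).

**LEMMA 2.3.** *Let $\delta>0$. Outside a set of triples $(x,y,z)$ of $\nu^3$-measure at most $6kt/\delta^2$,*
$$|\sigma(x,y)-\sigma(z,y)|\le\delta+\big(2-2\sigma(x,z)+\delta\big)^{1/2}.\tag{2.9}$$

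**PROOF.** Discard a triple if, for one of its three pairs, adding the third point to $\eta$ changes $E\,\Xi$ by more than $\delta$. The pairs for which $\Xi$ is not identically zero have measure at most $2kt$. For each of them, (2.8) shows that the discarded third points have measure at most $\delta^{-2}$.

For a remaining triple, form $w_x,w_y,w_z$ by (2.5) with $D=\eta$. By (2.6), each of their three inner products is within $\delta/2$ of the corresponding value of $\sigma$. Now use $|Ew_y(w_x-w_z)|\le(2-2Ew_xw_z)^{1/2}$. ∎

For a finite set $\mathcal A\subset(0,A]$, let $\lfloor u\rfloor_{\mathcal A}$ be the largest element of $\mathcal A\cup\{0\}$ not exceeding $u$. Put
$$\kappa_A=\inf_{\mathcal A}\Big[\tfrac12\sum_{a\in\mathcal A}\varphi(a)+\int_0^A2\bar\Phi(\lfloor u\rfloor_{\mathcal A})\,du\Big].$$
Restricting a sequence in (2.1) to $(0,A]$ shows that $\kappa_A\le\kappa$. Adjoining $A,A+1,\dots$ to $\mathcal A$ shows that $\kappa_A\to\kappa$ as $A\to\infty$. It also shows that (2.1) may be restricted to sequences whose spacings are eventually 1.

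The next lemma produces the constant $\kappa$. Its parity argument resembles the use of odd cycles in shift graphs (compare Trotter and Winkler (1998)). Its rounding step is the systematic sampling of Madow (1949).

**LEMMA 2.4.** *Fix $A\ge1$ and let $\lambda=k-A\sqrt k$. As $k\to\infty$, uniformly in $x$, $t$, the distribution, the rule and the truncation,*
$$\int_{\tau_x\le\lambda}p(x,z)\,\nu(dz)+\int_{\tau_x>\lambda}(2p(x,z)-1)_+\,\nu(dz)\le k-(\kappa_A-o(1))\sqrt k .$$

**PROOF.** Write $f=\bar s_x$. Let $\zeta$ be the restriction of $\eta$ to $\{\tau_x>\lambda\}$. Let $\eta_j$ be $\zeta$ together with the first $j$ terms of an independent i.i.d. sequence drawn from $\nu$ normalized on $\{\tau_x\le\lambda\}$. We may take $\eta=\eta_J$, with $J$ an independent Poisson$(\lambda)$ variable. Put
$$\rho_j=P\{f(\eta_{j+1})=f(\eta_j)\},\qquad q_j(z)=P\{f(\eta_j+z)\ne f(\eta_j)\}.$$
The first integral in the lemma equals $\lambda(1-E\rho_J)$, and $p(x,z)=Eq_J(z)$.

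Only the window $\mathcal W=\{\lambda<\tau_x\le k\}$ contributes to the second integral. For $z\in\mathcal W$ write $\tau_x(z)=k-u\sqrt k$, with $0\le u<A$. Let $h=\lceil k^{1/3}\rceil$, and let $j(z)$ be the least multiple of $h$ that is at least $\lambda+u\sqrt k+h$. The number of points of $\eta_j$ closer to $x$ than $z$ is $j$ plus a Poisson$((A-u)\sqrt k)$ variable. Chebyshev's inequality therefore gives
$$q_j(z)\le Ak^{-1/6}\qquad\text{for }j\ge j(z).$$

Let $j<j'$. Suppose that both $f(\eta_i)$ and $f(\eta_i+z)$ alternate in sign as $i$ runs from $j$ to $j'$. Then adding $z$ changes $f(\eta_j)$ if and only if it changes $f(\eta_{j'})$. The first sequence fails to alternate with probability at most $\sum_{j\le i<j'}\rho_i$. The failure probability for the second differs from that for the first by some $h_{jj'}(z)$, and (2.8) applied to $\zeta$ gives $\int_{\mathcal W}h_{jj'}^2\,d\nu\le1$. Thus
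$$q_j(z)\le q_{j'}(z)+2\sum_{j\le i<j'}\rho_i+|h_{jj'}(z)|.$$
Take $j'=j(z)$. This function has $O(k^{1/6})$ values, and $\nu(\mathcal W)=A\sqrt k$. By Schwarz's inequality the last term has integral $O(k^{1/3})$ over $\mathcal W$, uniformly in $j$. Consequently, apart from an error with integral $O(k^{1/3})$,
$$p(x,z)\le\bar p(z):=E\min\Big(1,\ 2\sum_{J\le i<j(z)}\rho_i\Big).\tag{2.10}$$

Let $P_i=2\sum_{l<i}\rho_l$, and let $\xi$ be uniform on $[0,1]$ and independent of $J$. Call $i$ *marked* if $(P_i,P_{i+1}]$ meets $\xi+\mathbb Z$. Then $i$ is marked with probability at most $2\rho_i$, and $\bar p(z)$ is exactly the probability that $[J,j(z))$ contains a marked integer. Let $\mathcal A$ consist of those numbers $(i-\lambda)/\sqrt k$, with $i$ marked, that lie in $(0,A]$. The local limit theorem for $J$ gives
$$\lambda E\rho_J\ge\frac\lambda2E_\xi\sum_{i\text{ marked}}P\{J=i\}\ge(1-o(1))\frac{\sqrt k}{2}E_\xi\sum_{a\in\mathcal A}\varphi(a).\tag{2.11}$$

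Put $\gamma=2h/\sqrt k=o(1)$. If $u+\gamma\le A$, every marked $i<j(z)$ is at most $\lambda+\lfloor u+\gamma\rfloor_{\mathcal A}\sqrt k$. The central limit theorem then gives $\bar p(z)\le E_\xi\Phi(\lfloor u+\gamma\rfloor_{\mathcal A})+o(1)$, uniformly in $u$. Since $\Phi\ge\frac12$ on $[0,\infty)$, (2.10) yields
$$\int_{\mathcal W}(2p-1)_+\,d\nu\le\sqrt k\Big[A-E_\xi\int_0^A2\bar\Phi(\lfloor u\rfloor_{\mathcal A})\,du+o(1)\Big].$$
Add $\lambda(1-E\rho_J)$, and use (2.11) and the definition of $\kappa_A$. ∎

**PROOF OF THEOREM 2.1(a).** The bound exceeds 1 when $k=n-1$, so assume $k\le n-2$. Write $\ell_x=(1+s_x)/2$ for the loss. Let $D_{n,i}$ be the data without $W_i$, and let $L_{n(i)}$ be the corresponding probability of error. Following Rogers and Wagner, decompose
$$\hat L_n-L_n=\frac1n\sum_i\xi_i+\Lambda,\qquad \xi_i=\ell_{W_i}(D_{n,i})-L_{n(i)},\qquad\Lambda=\frac1n\sum_i(L_{n(i)}-L_n).$$
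Here $E\xi_i^2\le\frac14$ and $E(\xi_i\mid D_{n,i})=0$.

Let $E_i$ denote integration over $W_i$, and let $D=(W_3,\dots,W_n)$. Let $\Pi$ be the orthogonal projection $(1-E_1)(1-E_2)$. Then $E\xi_1\xi_2=E(\Pi\xi_1)(\Pi\xi_2)$, and
$$\Pi\xi_1=\Pi[\ell_{W_1}(D+W_2)-\ell_{W_1}(D)].$$
By symmetry and Schwarz's inequality,
$$E\xi_1\xi_2\le P\{\ell_{W_1}(D+W_2)\ne\ell_{W_1}(D)\}.$$

The rank of $W_2$ among the $n-1$ neighbors of $W_1$ is uniform and independent of the ordered neighbors. A rank above $k$ causes no change. For rank $k$, condition on $W_1$ and on all its neighbors except the $k$th and $(k+1)$st. Up to order, these two are conditionally i.i.d. The event in question says that a fixed binary function takes different values at them, so its probability is at most $\frac12$. Hence $E\xi_1\xi_2\le(k-\frac12)/(n-1)$, and
$$E\Big(\frac1n\sum_i\xi_i\Big)^2\le\frac{k-\frac14}{n}.$$

For a configuration $D'$ of at least $k+1$ points put
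$$h_x(D')=n^{-1}\sum_{y\in D'}[\ell_x(D'-y)-\ell_x(D')].$$
This depends only on the $k+1$ nearest neighbors of $x$, is at most $k/n$ in absolute value, and has its sign determined by $\ell_x(D')$. We have $\Lambda=\int h_x(D_n)\,\mu(dx)$, so $\Lambda^2\le k^2/n^2$.

Let $\Lambda'=\int h_x(D_{n,1})\,\mu(dx)$, so that $E\xi_1\Lambda'=0$. Deleting $W_1$ changes $h_x$ by at most $2k/n$ if its rank is at most $k$. The change is at most $k/n$ if its rank is $k+1$, and is zero otherwise. Thus
$$|E\xi_1\Lambda|\le E|\Lambda-\Lambda'|\le(2k^2+k)/n^2 .$$
Expanding $E(n^{-1}\sum\xi_i+\Lambda)^2$ gives (2.2). ∎

**PROOF OF THEOREM 2.1(b).** The case $n\le4k$ is absorbed by $C$, and each fixed $k$ is covered by part (a). By Lemma 2.2 it suffices to show that the supremum of $t^{-1}\iint\sigma\,d\nu\,d\nu$ is $k-(\kappa+o(1))\sqrt k+O(k^2/t)$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $t\ge4k$.

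*Upper bound.* Define the deficit
$$\Delta(x)=k-\int\sigma(x,y)\,\nu(dy)\in[0,2k],$$
and call $x$ *good* if $\Delta(x)\le2\sqrt k$. Lemma 2.4 involves $(2p-1)_+$ in place of $p$ near the edge of the neighborhood of $x$. We show that the difference is paid for by the large deficits of the points on that edge.

Fix $A\ge1$ and $\varepsilon\in(0,\frac1{10})$, and choose $\delta>0$ with $\delta+(3\delta)^{1/2}\le\varepsilon$. Let $N_x=\{\tau_x\le k+k^{2/3}\}$. By (2.7), outside $N_x$ the function $|\sigma(x,\cdot)|$ is at most $k^{-1/3}$ and has integral at most $k^{1/3}$. For good $x$ it follows that $\int_{N_x}(1-\sigma(x,z))\,\nu(dz)=O(k^{2/3})$. Therefore
$$C_x=\{z\in N_x:\sigma(x,z)\ge1-\delta\}$$
has measure $k+o(k)$.

Call $(x,y)$ *exceptional* if (2.9) fails on a set of $z$ of measure greater than $k^{3/4}$. By Lemma 2.3, the exceptional pairs have measure $O(tk^{1/4})$.

Suppose that $x$ is good, $(x,y)$ is not exceptional, and $\sigma(x,y)>2\varepsilon$. Then $|\sigma(y,z)-\sigma(x,y)|\le\varepsilon$ on a subset of $C_x$ of measure $k+o(k)$. On this subset $\sigma(y,z)>\varepsilon$. For large $k$ the subset therefore lies in $N_y$, and it fills $N_y$ up to measure $o(k)$. Hence, for large $k$,
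$$\int\sigma(y,z)\,\nu(dz)\le k(\sigma(x,y)+2\varepsilon),\quad\text{that is,}\quad 1-\sigma(x,y)\le\Delta(y)/k+2\varepsilon.\tag{2.12}$$

For good $x$ and nonexceptional $(x,y)$ put
$$e(x,y)=\big(\min\{\sigma(x,y),1-\sigma(x,y)\}-3\varepsilon\big)_+,$$
and put $e(x,y)=0$ otherwise. If $e(x,y)>0$, then $x\in N_y$ by the symmetry of $\sigma$, and $e(x,y)\le\Delta(y)/k-\varepsilon$ by (2.12). Thus, for large $k$,
$$\int e(x,y)\,\nu(dx)\le(k+k^{2/3})(\Delta(y)/k-\varepsilon)_+\le(\Delta(y)-2\sqrt k)_+ .\tag{2.13}$$

Now bound $\int\sigma(x,y)\,\nu(dy)$ for a good $x$. Where $\tau_x\le k-A\sqrt k$, use $\sigma\le p$. Where $\tau_x>k+A\sqrt k$, use (2.7). In between, the identity $\sigma=(2\sigma-1)_++\min\{\sigma,1-\sigma\}$ gives
$$\sigma\le(2p-1)_++e+3\varepsilon+I_{[(x,y)\text{ exceptional}]}.$$
Put $\kappa'=\kappa_A-6A\varepsilon-1/(4A)$. Lemma 2.4 yields
$$\min\{\Delta(x),2\sqrt k\}\ge(\kappa'-o(1))\sqrt k-\int e(x,y)\,\nu(dy)-\nu\{y:(x,y)\text{ exceptional}\}.\tag{2.14}$$
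This also holds when $x$ is not good, since $\kappa'<2$.

Integrate (2.13) over $y$ and (2.14) over $x$, and add. The integrals of $e$ cancel, leaving
$$\int\Delta\,d\nu\ge t(\kappa'-o(1))\sqrt k .$$
Letting $\varepsilon\to0$ and then $A\to\infty$ proves the upper bound.

*Lower bound.* Fix a sequence in (2.1) whose spacings are eventually 1, and let $S$ be the value of its sum. Let $m$ be the largest index with $a_m\le\log k$, and put $\lambda_i=k-a_i\sqrt k$.

A *block* consists of atoms at $3^{-1},\dots,3^{-m}$ on the real line. Their masses are chosen so that the set $C_i$ of atoms $3^{-i},\dots,3^{-m}$ has $\nu(C_i)=\lambda_i$. The distribution of $X$ consists of $\lfloor t/\lambda_1\rfloor$ integer translates of this block, with any remaining mass at one distant atom, where the decision is constant. Take $\theta\equiv1$, so that a rule can realize any desired sign by deciding 1 or 2.

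Within a block let $K=K(D)$ be the least $i$ with $D(C_i)<k$. Define
$$s_x(D)=(-1)^{D(C_K)}\quad\text{if $K$ exists and }x\in C_K,\qquad s_x(D)=1\quad\text{otherwise}.$$
If $x\in C_i$, every point of $C_i$ is closer to $x$ than every point outside $C_i$. Hence the $k$ nearest neighbors of $x$ determine $\min\{k,D(C_i)\}$ for every $C_i$ containing $x$, and the rule is $k$-local. Each block lies in $B_x$ for all its points $x$, so the same formula defines a truncation. For it, $\Xi_{xy}=0$ unless $x$ and $y$ are in the same block.

Let $T$ be the integral of $\Xi_{xy}(\eta)$ over the pairs in one block, so that $|T|\le k^2$. The event $\eta(C_m)\ge k-1$ has probability $O(e^{-c\log^2k})$ for some $c>0$, and is negligible. Off this event, let $i=K(\eta)$. Adding a point outside $C_i$ changes nothing, and there are two cases.

If $\eta(C_i)\le k-2$, adding a point of $C_i$ reverses the common sign on $C_i$. So $T=\lambda_i^2$.

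If $\eta(C_i)=k-1$, then $i<m$. Let $N$ be the number of points at the atom $3^{-i}$. When $N\ge1$, adding a point of $C_{i+1}$ changes the sign on $C_{i+1}$ from $(-1)^{k-1}$ to $(-1)^{k-N}$. Since $\lambda_i-\lambda_{i+1}=O(\sqrt k)$,
$$T\ge\lambda_i^2-k^2I_{[N\text{ odd}]}-2k^2I_{[N=0]}-O(k^{3/2}).$$
Given $\eta(C_i)=k-1$, the variable $N$ is binomial with mean of exact order $\sqrt k$. It is odd with probability at most $\frac12$ and zero with probability $o(1)$, uniformly in $i$.

Use $\lambda_i^2\ge k^2-2k^{3/2}a_i$, and note that $K>i$ means $\eta(C_i)\ge k$. The two cases combine to give
$$\begin{aligned}ET\ge{}& k^2-2k^{3/2}\Big[a_1+\sum_{i<m}(a_{i+1}-a_i)P\{\eta(C_i)\ge k\}\Big]\\&-(\tfrac12+o(1))k^2\sum_{i<m}P\{\eta(C_i)=k-1\}-o(k^{3/2}).\end{aligned}$$
Here $P\{\eta(C_i)\ge k\}$ tends to $\bar\Phi(a_i)$, and is at most $e^{-a_i^2/2}$ by Chernoff's bound. Stirling's formula gives $P\{\eta(C_i)=k-1\}=(1+o(1))\varphi(a_i)/\sqrt k$, uniformly for $i\le m$. Dividing by $\lambda_1=k-a_1\sqrt k$ and using dominated convergence, we obtain
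$$ET/\lambda_1\ge k-(S+o(1))\sqrt k .$$
Finally,
$$\iint\sigma\,d\nu\,d\nu=\lfloor t/\lambda_1\rfloor ET\ge t\,ET/\lambda_1-k^2 .$$
Since $S$ can be taken arbitrarily close to $\kappa$, the proof is complete. ∎

Theorem 2.2 requires a fact about graphs. The same extremal graphs are known to maximize the number of cliques under a degree constraint (Cutler and Radcliffe (2014), Chase (2020)). The quantity needed here is different, and we bound it directly.

**LEMMA 2.5.** *In a graph on $m$ vertices, suppose every degree is less than the integer $b\le m$. Let $\omega(v)$ be the size of a largest clique containing $v$. Then $\sum_v\omega(v)\le m^2\psi(b/m)$.*

**PROOF.** The sum for a graph on $j<b$ vertices is at most $j^2$. By induction, it suffices to find $b$ vertices whose removal lowers the sum by at most $b^2$.

Let $K$ be a largest clique, of size $w$, and put $e=b-w$. If $e=0$, then $K$ is a component and we remove it. Otherwise, let $\omega'$ denote the clique sizes after $K$ is removed. For $v\notin K$ choose a largest clique of the original graph containing $v$, and let $y_v$ be the number of its vertices in $K$. Each vertex of $K$ has at most $e$ neighbors outside $K$, so
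$$\sum_v y_v\le we,\qquad\omega(v)-\omega'(v)\le y_v,\qquad \omega(v)\le y_v+e\ \text{ if }y_v>0 .$$

Let $h$ be the $e$th smallest value of $\omega'$. Remove the $l<e$ vertices with $\omega'<h$, which does not affect the others. Then remove $e-l$ vertices chosen uniformly from $H=\{\omega'=h\}$. This does not affect the vertices with $\omega'>h$. For each vertex of $H$, a fixed $h$-clique containing it loses on average at most $h(e-l)/|H|$ members. The expected total decrease is therefore at most
$$w^2+\sum_{\omega'(v)<h}\omega(v)+\sum_{\omega'(v)\ge h}(\omega(v)-\omega'(v))+2h(e-l).\tag{2.15}$$

If $2h\le b$, this is at most $w^2+we+2he\le b^2$.

If $2h>b$, then $e<h\le w<2h$, so the first sum in (2.15) is at most $2hl$. A nonzero term of the second sum is at most
$$\omega(v)-h\le\frac{w-h}{w-e}\,(\omega(v)-e)\le\frac{w-h}{w-e}\,y_v .$$
Thus (2.15) is at most $w^2+e[2h+w(w-h)/(w-e)]$. The bracket is affine in $h\in[b/2,w]$, with end values $b+w/2$ and $2w$. Both are at most $b+w$, and $w^2+e(b+w)=b^2$. ∎

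**PROOF OF THEOREM 2.2.** Suppose first that $(n-2k)/\sqrt n\to\infty$. Truncate at the $r$ given by
$$nr=k+\min\{(n-2k)/4,\ n^{3/4}\}.$$
Then $r\to\alpha$, $(nr-k)/\sqrt n\to\infty$ and $n(1-2r)\to\infty$. By Chebyshev's inequality, truncation changes $F_t,G_t,H_t$ by $o(1)$ for $t\ge n-2$.

Given $V,V'$, the truncated integrands depend only on the data in $B_V\cup B_{V'}$, a set of mass $\pi\in[r,2r]$. The total variation distance between Binomial$(t,\pi)$ and Binomial$(t+1,\pi)$ is $O((t\pi(1-\pi))^{-1/2})=o(1)$. So changing $t$ by a bounded amount changes $F_t,G_t,H_t$ by $o(1)$. By (2.4), for each fixed $j\ge0$,
$$E(L_n-\hat L_n)^2=E\,\Xi_{VV'}(D_{n+j})+o(1).$$
Fix $m$, draw $x_1,\dots,x_m$ independently from $\mu$, and form (2.5) with $D=D_n$. By (2.6),
$$E\Big(\sum_iw_i\Big)^2=m+m(m-1)\big[E(L_n-\hat L_n)^2+o(1)\big].\tag{2.16}$$

Condition on $D_n$ and the $x_i$. Join $i$ and $j$ if $x_i\in B_{x_j}$ and $x_j\in B_{x_i}$. Expand
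$$w_i=\sum_S\hat w_i(S)\prod_{l\in S}\epsilon_l .$$
If $\hat w_i(S)\ne0$, then $i\in S$, and $x_l\in B_{x_i}$ for all other $l\in S$. Thus $K_S=\{i:\hat w_i(S)\ne0\}$ is a clique. The identity of Parseval and the inequality of Schwarz give
$$E_\epsilon\Big(\sum_iw_i\Big)^2\le\sum_S|K_S|\sum_i\hat w_i(S)^2\le\sum_i\omega(i).$$

Fix $\gamma\in(\alpha,1)$. Each degree is stochastically at most Binomial$(m-1,r)$. For large $m$ and $n$, all degrees are therefore less than $\lceil\gamma m\rceil$, except with probability at most $me^{-cm}$, where $c>0$ depends only on $\gamma-\alpha$. Apply Lemma 2.5 in (2.16). Letting $n\to\infty$, then $m\to\infty$, and then $\gamma\downarrow\alpha$ gives $\limsup R(n,k)\le\psi(\alpha)$.

For the reverse inequality fix $\gamma\in(0,\alpha)$. Let $X$ have $\lfloor1/\gamma\rfloor$ atoms of mass $\gamma$, and one more carrying any remaining mass. Denote the masses by $p_j$ and the sample counts by $N_j$. Take $\theta\equiv1$ and the $k$-local rule with $s_x=(-1)^{\min(k,N_j)}$ at atom $j$. With probability tending to 1 all $N_j<k$, and then
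$$L_n-\hat L_n=\tfrac12\sum_j(p_j+N_j/n)(-1)^{N_j}.$$
Since $\gamma<\frac12$, we have $E(-1)^{N_i+N_j}=(1-2p_i-2p_j)^n\to0$ for $i\ne j$. Hence $E(L_n-\hat L_n)^2\to\sum p_j^2=\psi(\gamma)$. Now let $\gamma\uparrow\alpha$.

Suppose finally that $(2k-n)/\sqrt n\to\infty$. Take two atoms of mass $\frac12$, with signs $(-1)^{\min(k,N_1)}$ and $(-1)^{n+\min(k,N_2)}$. With probability tending to 1 both counts are below $k$. The two signs then agree, because $N_1+N_2=n$, and every deleted decision has the opposite sign. So $|L_n-\hat L_n|=1$. ∎

Chebyshev's inequality gives the first corollary below. The second follows from the two theorems, since $\psi(\alpha)\sim\alpha$ as $\alpha\to0$.

**COROLLARY 1.** *For every $k$-local rule with $1\le k<n$, every distribution and every $\varepsilon>0$, the probability $P\{|L_n-\hat L_n|\ge\varepsilon\}$ is at most $\varepsilon^{-2}$ times the right side of (2.2).*

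**COROLLARY 2.** *If $k\to\infty$ and $(n-2k)/\sqrt n\to\infty$, then $R(n,k)\sim\psi(k/n)$. If $k\to\infty$ and $k^{3/2}/n\to0$, then $(k-nR(n,k))/\sqrt k\to\kappa$.*

## 3. Remarks

The bound (2.2) is strictly smaller than (1.1) whenever the latter is at most 1. Indeed, $v=(2k+\frac14)/n\le1$ in that case, and the difference between the bounds is
$$\frac kn\Big[1+\frac1{2k}+2\sqrt v-\frac{4k+2}{n}\Big].$$
This is positive because $2\sqrt v\ge(4k+\frac12)/n$.

The second term of (2.2) cannot be omitted. Taking $k=n/2+n^{2/3}+O(1)$ in Theorem 2.2 shows that no inequality $R(n,k)\le ck/n$ with $c<2$ holds for all $k<n$. Yet the worst case is asymptotically at most $k/n$ when $k/n$ has a limit in $(0,\frac12)$. The jump occurs because two neighborhoods can then no longer cover the whole sample and exploit the known parity of $n$.

For $k=1$ the bound (2.2) is nearly exact:
$$0.73\le\liminf_{n\to\infty} nR(n,1)\le\limsup_{n\to\infty} nR(n,1)\le0.75 .$$
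To prove the left inequality, take $\theta\equiv1$ and $X=\sum_{i\ge1}3\chi_i4^{-i}$, with independent fair binary digits $\chi_i$. The nearest neighbor of $x$ has the longest initial string of digits in common with $x$. Let $l_x$ be the length of this string, and put $s_x=(-1)^{\chi_1(x)+l_x}$.

Suppose $x$ and $y$ share exactly $j$ initial digits. Adding $y$ changes $l_x$ only if $j>l_x$, and in that case $l_y=l_x$. The integrand of $Q_t$ is therefore the indicator that $j-l_x$ is positive and odd. Hence
$$Q_t=\tfrac13E2^{-l_x}=\tfrac13\sum_{j\ge1}2^{-j}(1-2^{-j})^t .$$
By Poisson summation, $\sum_{j\in\mathbb Z}t2^{-j}e^{-t2^{-j}}$ differs from $1/\log2$ by at most
$$\frac2{\log2}\sum_{m\ge1}\Big|\Gamma\Big(1+\frac{2\pi im}{\log2}\Big)\Big|<10^{-4}.$$
So $\liminf tQ_t>0.48$.

For fixed distinct $x$ and $y$ and all large $i,j$, we have $P\{l_x<i,\ l_y<j\}=(1-2^{-i}-2^{-j})^t$. Thus $l_x$ and $l_y$ are asymptotically independent, with a law not depending on the point. The factor $(-1)^{\chi_1}$ then gives $H_t\to0$, and Lemma 2.1 completes the argument.

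The lower bounds concern the whole class of local rules, and the rules attaining them are artificial. A particular rule may do much better, as two-state majority vote does. We have not determined the exact coefficient of $1/n$ for any fixed $k$, a rate for $\varepsilon_k$, or the behavior of $R(n,k)$ when $k=n/2+O(\sqrt n)$.

The upper bounds use only the fact that each point ranks the others in a measurable order in which ties have probability zero. They therefore hold in every separable metric space, and for measurable dissimilarities that need not be symmetric. All the lower bounds are attained on the real line with two states.
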